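# Green Routing Game with Anonymous Prices: A Tight 3/2 Bound under Common Delay Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the green routing game, logistic operators split their freight between internal combustion engine vehicles (ICEVs) and electric vehicles (EVs). ICEVs incur an operator-specific pollution cost, and EVs are delayed at shared charging stations on parallel routes. We determine how much inefficiency can be removed by a regulator who knows the game but must post the same per-unit prices to all operators. We assume convex, continuously differentiable costs, positive marginal pollution costs, and delay costs that increase once a delivery is late. Even when the operators share the same delay costs, the price of anarchy is unbounded without station prices. In this case we prove that one price per station and one common pollution tax bring the social cost of every Nash equilibrium to at most $A+B+\sqrt{AB}$, where $A$ and $B$ are the delay and pollution costs of a social optimum. The price of anarchy is then at most $3/2$ for any number of operators and stations. This is tight already for two operators and one station. When delay costs differ across operators, no constant bound is possible. Prices can still induce an equilibrium with $4/5$ of the optimal savings from electrification, and this fraction is also tight.

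## I. INTRODUCTION

Decarbonizing road freight requires private operators to move their deliveries from internal combustion engine vehicles (ICEVs) to electric vehicles (EVs). Fast charging capacity for trucks is scarce and shared, so one operator's EVs delay those of the others. A regulator has simple instruments for managing this situation, namely a tax on pollution and a price at each charging station. These instruments are normally *anonymous*: every operator pays the same rate, whatever the size or the age of its fleet.

Sasahara, Dán, Amin, and Sandberg [1] modeled the operators' interaction as the *green routing game*, an atomic splittable routing game [2] with deadlines and an operator-specific ICEV option. Their simulations suggested that a high pollution cost reduces inefficiency. They left the theoretical analysis of the price of anarchy (PoA) open and pointed to mechanism design as the application.

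Previous work on atomic splittable routing bounds the PoA in terms of the class of cost functions [3], [4], [5] or, on parallel links, by the number of players [4]. A pricing mechanism that lowers the worst-case inefficiency is studied in [3]. The closest results are those of Swamy [6] and Yang and Zhang [7], who showed that tolls can induce optimal link loads when every link can be tolled. In the green routing game, however, each ICEV fleet is a private link, so this approach needs a personal pollution tax for each operator. The same difficulty is known in airport pricing, where efficient tolls depend on a carrier's traffic share [8], [9]. Restricted and anonymous tolls have been analyzed for nonatomic traffic [10], [11], with guarantees that depend on the cost functions. To our knowledge, no constant guarantee for anonymous prices was known for atomic players with private outside options and arbitrary convex costs.

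This paper determines the exact worst-case performance of anonymous prices set by a fully informed regulator. We work under the convexity conditions of Assumption 1, which also allow nonlinear pollution costs. Our main result concerns operators with identical delay costs, the case analyzed in [1]. Without prices, the worst-case PoA for linear pollution costs $\alpha^i$ is exactly $\sum_i\alpha^i/\min_i\alpha^i$. Pollution taxes alone cannot guarantee a PoA below the number of players. With suitable anonymous prices, the PoA is at most $3/2$, and this constant is best possible. For heterogeneous deadlines we show that the cost ratio is unbounded under all prices, whereas the savings from electrification admit the tight guarantee $4/5$ at a suitably chosen equilibrium.

The difficulty is that prices control how much traffic a station receives, but not whose traffic it is. A large operator holds back because it bears much of the delay it causes, and small operators with cheap alternatives take its place. Inducing the optimal station loads is therefore not enough. We instead lower the loads along a one-parameter path. We prove two comparison results for the way ICEV use is redistributed along this path, and then average over it.

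The remainder is organized as follows. Sec. II states the model. Sec. III analyzes the game without station prices, gives an example that limits all anonymous prices, and states the main theorem. Sec. IV constructs the prices and proves the theorem. Sec. V treats heterogeneous deadlines, Sec. VI gives a numerical example, and Sec. VII concludes.

### Notation

We write $t_+:=\max\{t,0\}$, and a prime denotes a derivative. For $\epsilon>0$, $f_\epsilon$ denotes a smooth convex function with $f_\epsilon=0$ on $(-\infty,0]$, $f_\epsilon'>0$ on $(0,\infty)$, and $f_\epsilon'=1$ on $[\epsilon^2,\infty)$. Thus $(t-\epsilon^2)_+\le f_\epsilon(t)\le t_+$.

## II. GREEN ROUTING GAME WITH PRICES

Let $\mathcal I=\{1,\dots,N\}$ be the set of players and $\mathcal R=\{1,\dots,R\}$ the set of parallel routes, each with a charging station. Player $i$ has demand $D^i>0$. She delivers $x^i_0\ge0$ by ICEVs and $x^i_r\ge0$ by EVs on route $r$, subject to $x^i_0+\sum_r x^i_r=D^i$. The set of feasible profiles is $\mathcal X$. We put

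$$
X_r:=\sum_i x^i_r,\qquad z^i:=\sum_{r\in\mathcal R}x^i_r,\qquad V:=\sum_i z^i,\qquad D:=\sum_i D^i .
$$

The cost of player $i$ and the social cost are

$$
J^i(x):=P^i(x^i_0)+\sum_{r\in\mathcal R}x^i_r\,c^i_r(X_r),\qquad C(x):=\sum_i J^i(x).
$$

Here $P^i$ is the pollution cost and $c^i_r$ is the per-unit cost of delayed delivery.

**Assumption 1.** For every $i\in\mathcal I$ and $r\in\mathcal R$:

- $P^i$ is convex and continuously differentiable, $P^i(0)=0$, and $\alpha^i:=(P^i)'$ is positive on $[0,D^i]$.
- $c^i_r:[0,\infty)\to[0,\infty)$ is convex, continuously differentiable, nondecreasing, and strictly increasing on the set where it is positive.

The model of [1] with positive pollution costs is the case of constant $\alpha^i$, which we call *linear*. A nonconstant $\alpha^i$ describes a fleet whose cleanest ICEVs are used first. The function $c^i_r$ may vanish on an initial interval, on which deliveries meet the deadline.

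Secs. III and IV use the following condition from [1].

**Assumption 2.** The delay costs are common to the players: $c^i_r=c_r$ for all $i$ and $r$.

Under Assumption 2, we call $q_r(X):=Xc_r'(X)$ the *externality* on route $r$.

The regulator posts a price vector $p\in\mathbb R^R$. In the resulting game $\mathcal G(p)$, player $i$ minimizes $J^i(x)+\sum_r p_rx^i_r$. Negative entries do not require subsidies. Since demands are fixed, $p$ is strategically equivalent to a common tax $\theta$ per unit of ICEV freight together with station prices $p_r+\theta$. All of these are nonnegative for large $\theta$. Payments are transfers and are not counted in $C$.

Each player's problem is convex. Put $\beta^i_r:=c^i_r(X_r)+x^i_r(c^i_r)'(X_r)$. Then $x\in\mathcal X$ is a Nash equilibrium (NE) of $\mathcal G(p)$ if and only if there are numbers $\lambda^i$ with

$$
\begin{aligned}
\alpha^i(x^i_0)&\ge\lambda^i, &&\text{with equality if } x^i_0>0,\\
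\beta^i_r+p_r&\ge\lambda^i, &&\text{with equality if } x^i_r>0 .
\end{aligned}\tag{1}
$$

A NE exists, because a variational inequality with a continuous map on a nonempty compact convex set has a solution [12, Cor. 2.2.5].

Throughout, $y$ is a minimizer of $C$ and $Y_r$ are its loads. Its delay and pollution costs are

$$
A:=\sum_{i,r}y^i_rc^i_r(Y_r),\qquad B:=\sum_iP^i(y^i_0).
$$

The PoA of $\mathcal G(p)$ is the largest ratio $C(x)/C(y)$ over its NE.

## III. EQUILIBRIUM ANALYSIS

### A. Inefficiency without Station Prices

Under Assumption 2, the social cost is a sum of convex functions over $R+N$ *options*, namely the routes and the ICEV fleets. Route $r$ has load $X_r$ and marginal social cost $c_r(X_r)+q_r(X_r)$. Fleet $i$ has load $x^i_0$ and marginal social cost $\alpha^i(x^i_0)$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $x\in\mathcal X$ and $0<\mu_-\le\mu_+$. Suppose that the marginal social cost at $x$ is at most $\mu_+$ for every option with more load in $x$ than in $y$, and at least $\mu_-$ for every option with less. Then $C(x)\le(\mu_+/\mu_-)C(y)$.

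*Proof.* Passing from $x$ to $y$ moves some amount $d$ from options of the first kind to options of the second kind. Let $\Gamma$ be the cost increase on the latter. Convexity and nonnegativity give $\mu_-d\le\Gamma\le C(y)$. Hence

$$
C(x)\le C(y)-\Gamma+\mu_+d\le C(y)+(\mu_+/\mu_--1)\Gamma\le(\mu_+/\mu_-)C(y).\qquad\square
$$

The next result extends the bound $N$ of Harks [4] to private ICEV options.

**Proposition 1.** Let Assumptions 1 and 2 hold, and put $\alpha_{\min}:=\min_i\alpha^i(0)$. Every NE of $\mathcal G(0)$ satisfies

$$
C(x)\le\frac{\sum_i\alpha^i(D^i)}{\alpha_{\min}}\,C(y).
$$

For every choice of linear pollution costs, this factor is the supremum of the PoA over demands and delay costs.

*Proof.* All $\lambda^i$ are nonnegative. If $\lambda^*:=\max_i\lambda^i=0$, then $C(x)=0$, so assume $\lambda^*>0$. Every route satisfies $c_r+q_r\ge\max_i\beta^i_r\ge\lambda^*$. A used route also satisfies

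$$
c_r+q_r\le\sum_{i:\,x^i_r>0}\beta^i_r\le\sum_i\lambda^i .
$$

A used fleet has marginal cost $\lambda^i$. Hence Lemma 1 applies with $\mu_+=\sum_i\lambda^i$ and $\mu_-=\min\{\lambda^*,\alpha_{\min}\}$. If $\lambda^*\ge\alpha_{\min}$, the bound follows from $\lambda^i\le\alpha^i(D^i)$. Otherwise $\mu_+/\mu_-\le N$, which is at most the stated factor.

For tightness, take one route, $D^i=\alpha^i-\epsilon$, and $c_1(X)=f_\epsilon(X-D+\epsilon)$. Delivering everything by EVs satisfies (1) and costs at least $D(\epsilon-\epsilon^2)$. Moving an amount $\epsilon$ to the cheapest fleet gives the cost $\alpha_{\min}\epsilon$. Let $\epsilon\to0$. $\square$

*Remark.* Multiplying all pollution costs by the same number leaves this worst case unchanged. For the two-player instance in [1, Sec. V], with equal deadlines and $(\alpha^1,\alpha^2)=(0.5,1.5)$, the bound is $4$. The value $187.6$ reported there therefore cannot be the ratio of total costs.

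Pollution taxes alone do not give a bound independent of $N$.

**Example 1.** Let $D^i=1$ and $\alpha^i=2N$ for all $i$, and let

$$
c_1(X)=f_\epsilon(X-N+\epsilon),\qquad c_2(X)=1+2\epsilon+X .
$$

Since $\beta^i_1\le1+\epsilon<\beta^i_2$, route 2 is unused at every NE, whatever taxes are placed on ICEVs. If the ICEVs carry $w$ in total, the social cost is at least

$$
2Nw+(N-w)(\epsilon-\epsilon^2-w)_+\ge N(\epsilon-\epsilon^2).
$$

Sending $\epsilon$ over route 2 and the rest over route 1 costs $\epsilon(1+3\epsilon)$. The ratio of these two quantities tends to $N$.

### B. Inefficiency under the Best Anonymous Prices

We next exhibit a game in which every price is inefficient.

**Example 2.** Fix $v>0$ and let $\epsilon>0$ be small. There are two players and one route, whose index we omit. Put $\delta:=v\epsilon$ and

$$
(D^1,D^2)=(1,\delta),\qquad(\alpha^1,\alpha^2)=(1+v,\,v),\qquad g:=\frac1{1-\epsilon-3\delta}.
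$$

Let $\tilde c$ be the convex piecewise linear function that vanishes on $[0,1-\epsilon]$, has slope $g$ on $[1-\epsilon,1]$, and has slope $1+v$ afterwards. Let $c(X)$ be the average of $\tilde c(X+\xi)$ against a smooth probability density that is positive exactly on $(0,\epsilon^2)$. Then $c$ satisfies Assumption 1. Moreover, $c\ge\tilde c$, $c'\ge g$ on $[1-\epsilon,\infty)$, and $c(1)=\epsilon+O(\epsilon^2)$. In particular,

$$
Xc(X)\ge\epsilon-(1-X)\ \ \text{for }X\le1,\qquad Xc(X)\ge\epsilon+(1+v)(X-1)\ \ \text{for }X\ge1 .\tag{2}
$$

If player 1 uses only EVs and player 2 only ICEVs, the cost is $(1+v^2)\epsilon+O(\epsilon^2)$. By (2), every profile costs at least $(1+v^2)\epsilon+\min\{1,v\}|X-1|$. Hence $Y=1+O(\epsilon^2)$, and

$$
A=\epsilon+O(\epsilon^2),\qquad B=v^2\epsilon+O(\epsilon^2).
$$

Now take any price and any NE. If $X\le1-\epsilon$, the ICEVs carry at least $\epsilon+\delta$, so $C(x)\ge v\delta+(1+v)\epsilon$.

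If $X>1-\epsilon$, then $z^1-z^2>1-\epsilon-2\delta>1/g$. Thus $\beta^1-\beta^2>1=\alpha^1-\alpha^2$. Player 1 uses the route, so (1) gives $\beta^2+p<\alpha^2$, and player 2 uses no ICEVs. By (2),

$$
C(x)=Xc(X)+(1+v)(1+\delta-X)\ge\epsilon+(1+v)\delta .
$$

In both cases

$$
C(x)\ge(1+v+v^2)\epsilon=(1-O(\epsilon))\big(A+B+\sqrt{AB}\big).
$$

For $v=1$, the resulting lower bound on the PoA tends to $3/2$.

In this example, a price high enough to exclude the small player also makes the large player leave useful capacity idle. Our main result says that no game with common delay costs is worse.

**Theorem 1.** Let Assumptions 1 and 2 hold. There is a price vector $p$ such that every NE $x$ of $\mathcal G(p)$ satisfies

$$
C(x)\le A+B+\sqrt{AB}\le\tfrac32\,C(y).\tag{3}
$$

If $C(y)>0$, then $p$ can be chosen so that the NE is also unique. The constant $3/2$ cannot be lowered, even for two players, one route, and linear pollution costs.

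Example 2 proves the last assertion. It also shows that the first inequality in (3) is asymptotically tight for every limiting ratio $B/A\in(0,\infty)$.

## IV. PRICE COMPUTATION

This section constructs the prices of Theorem 1. Assumptions 1 and 2 hold throughout.

If $C(y)=0$, Proposition 1 shows that $p=0$ suffices. Assume from now on that $C(y)>0$. On each route with $Y_r=0$, post a price above $\max_i\alpha^i(D^i)$. By (1), such a route is unused at every NE, and we delete it from $\mathcal R$. If no route remains, $y$ is the only NE and the theorem holds. We therefore assume $\mathcal R\ne\emptyset$.

Every remaining route satisfies $c_r'(Y_r)>0$. Otherwise $c_r$ would be constant, and hence zero, on $[0,Y_r]$. Its marginal social cost would vanish, and moving a small amount of costly flow to it would improve $y$. It follows that $c_r(Y_r)>0$, and so

$$
A_0:=\sum_r\int_0^{Y_r}q_r(X)\,dX=A-\sum_r\int_0^{Y_r}c_r(X)\,dX<A .\tag{4}
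$$

### A. A One-Parameter Family of Prices

We reduce the optimal loads until no externality exceeds a cap $\sigma$. Let $\bar\sigma:=\max_rq_r(Y_r)$. For $\sigma\in(0,\bar\sigma]$, define $\sigma_r$, $X_r\in(0,Y_r]$, and $s_r>0$ by

$$
\sigma_r:=\min\{\sigma,q_r(Y_r)\},\qquad q_r(X_r)=\sigma_r,\qquad s_r:=c_r'(X_r).\tag{5}
$$

The function $q_r$ is continuous, vanishes at zero, and is strictly increasing where positive. Hence $X_r$ and $s_r$ are well defined, continuous, and nondecreasing in $\sigma$. The total $V=\sum_rX_r$ is strictly increasing.

Following Swamy [6], we induce these loads through the multipliers of a convex program:

$$
\min_{x\in\mathcal X}\ \sum_iP^i(x^i_0)+\frac12\sum_{i,r}s_r(x^i_r)^2\quad\text{subject to}\quad\sum_ix^i_r=X_r\ \ (r\in\mathcal R).\tag{6}
$$

The program is feasible, and its objective is strictly convex in the EV flows. It thus has a unique solution $x(\sigma)$. The feasible polytope varies continuously with the right-hand side, so $x(\sigma)$ is continuous by Berge's maximum theorem.

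For each $\sigma$, fix any multipliers $\lambda^i$ for the demands and $\ell_r$ for the loads. They satisfy the first line of (1) and

$$
x^i_r=(\lambda^i-\ell_r)_+/s_r .\tag{7}
$$

Define $p_r(\sigma):=\ell_r-c_r(X_r)$. Algorithm 1 selects the best of finitely many such price vectors.

> **Algorithm 1: Externality Cap Scan**
>
> **Input:** optimal loads $Y$ and a grid $0<\sigma[0]<\dots<\sigma[n]=\bar\sigma$.
>
> 1. For each grid point $\sigma$, compute $X_r$ and $s_r$ from (5).
> 2. Solve (6) to obtain $x(\sigma)$ and $p(\sigma)$.
> 3. Return $p(\sigma)$ for a grid point that minimizes $C(x(\sigma))$.

To analyze the algorithm, we establish three structural results. The first adapts the uniqueness argument of [2].

**Lemma 2.** The profile $x(\sigma)$ is the unique NE of $\mathcal G(p(\sigma))$.

*Proof.* Since $\beta^i_r+p_r=\ell_r+s_rx^i_r$, equation (7) gives the second line of (1). Thus $x(\sigma)$ is a NE.

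Let $x$ and $\tilde x$ be two NE, one of which is $x(\sigma)$. Suppose that $\mathcal R_+:=\{r:\tilde X_r>X_r\}$ is nonempty. For $r\in\mathcal R_+$, the load $\tilde X_r$ is at least the load in (5). Hence $c_r'(\tilde X_r)>0$ and $c_r(\tilde X_r)>c_r(X_r)$.

If $\tilde\lambda^i\le\lambda^i$, then $\tilde x^i_r\le x^i_r$ on $\mathcal R_+$. Otherwise we would have $\tilde\lambda^i=\tilde\beta^i_r+p_r>\beta^i_r+p_r\ge\lambda^i$.

If $\tilde\lambda^i>\lambda^i$, then $\tilde x^i_r\ge x^i_r$ outside $\mathcal R_+$. Otherwise we would have $\tilde\lambda^i\le\tilde\beta^i_r+p_r\le\beta^i_r+p_r=\lambda^i$. The same argument gives $\tilde x^i_0\ge x^i_0$.

In both cases $\sum_{r\in\mathcal R_+}\tilde x^i_r\le\sum_{r\in\mathcal R_+}x^i_r$. Summing over $i$ contradicts the definition of $\mathcal R_+$. Exchanging $x$ and $\tilde x$ shows that the loads coincide. Both profiles then satisfy the optimality conditions of (6), so they are equal. $\square$

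### B. Comparison of Two Caps

For a given cap, define

$$
\ell:=\min_r\ell_r,\qquad\Phi(t):=\sum_r\frac{(t-\ell_r)_+}{s_r},\qquad\Psi(t):=\sum_i(\lambda^i-t)_+ .
$$

The function $\Psi$ is strictly decreasing where positive. Summing (7) over routes and over players gives

$$
z^i=\Phi(\lambda^i),\qquad\Psi(\ell_r)=\sigma_r,\qquad\Psi(\ell)=\sigma .\tag{8}
$$

In particular, $\ell_r\le t$ if and only if $\Psi(t)\le\sigma_r$. We also have $(z^i-\Phi(t))_+=\sum_r(\lambda^i-\max\{t,\ell_r\})_+/s_r$. Summing this over $i$ yields

$$
\sum_i\big(z^i-\Phi(t)\big)_+=\sum_r\frac{\min\{\Psi(t),\sigma_r\}}{s_r}.\tag{9}
$$

Regard the demand of player $i$ as a continuum of *units* $\xi\in(0,D^i]$, where unit $\xi$ has *cost* $\alpha^i(\xi)$. The units $\xi\le x^i_0$ are ICEV units and the others are EV units. The pollution cost is the total cost of the ICEV units. By (1), her ICEV units cost at most $\lambda^i$ and her EV units cost at least $\lambda^i$. Together with (8), this shows that

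$$
\text{every ICEV unit costs at most }\ell+\sigma,\text{ and every EV unit costs more than }\ell .\tag{10}
$$

Let $F(t)$ be the mass of the ICEV units of cost at most $t$.

In the rest of this subsection, fix two caps $\sigma<\hat\sigma$ and mark the quantities belonging to $\hat\sigma$ with a hat. Put $W:=F-\hat F$.

**Lemma 3.** We have $W\ge0$ and $\ell\ge\hat\ell$. Moreover, $W(t)=0$ for $t\le\hat\ell$.

*Proof.* Let $h:=\Phi-\hat\Phi$, a continuous piecewise linear function. The function $W$ is the distribution function of a signed measure of total mass $\hat V-V>0$. Player $i$ contributes the mass $\hat z^i-z^i$, located at the costs of her units that change vehicle type. By (1) and (8):

- If $z^i>\hat z^i$, then $\lambda^i\le\hat\lambda^i$. Her negative mass lies in $[\lambda^i,\hat\lambda^i]$, and $h\ge z^i-\hat z^i>0$ on this interval.
- If $z^i<\hat z^i$, then $\hat\lambda^i\le\lambda^i$. Her positive mass lies in $[\hat\lambda^i,\lambda^i]$, and $h\le z^i-\hat z^i<0$ on this interval.

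We first prove that

$$
h(t)>0\quad\Longrightarrow\quad W(t)>0 .\tag{11}
$$

Suppose that $h(t)>0$ and $W(t)\le0$. Let $t_0:=\sup\{t'\ge t:h\ge0\text{ on }[t,t']\}$. No positive mass lies where $h\ge0$, so $W(t_0)\le0$. Since $W(\infty)>0$, the point $t_0$ is finite and $h(t_0)=0$.

Put $\zeta:=\Phi(t_0)=\hat\Phi(t_0)$. None of the intervals above contains $t_0$. A player whose interval lies to the right of $t_0$ has $z^i,\hat z^i\ge\zeta$, and one whose interval lies to the left has $z^i,\hat z^i\le\zeta$. Hence

$$
\sum_i(\hat z^i-\zeta)_+-\sum_i(z^i-\zeta)_+=W(\infty)-W(t_0)>0 .
$$

By (9), this means

$$
\sum_r\frac{\min\{\hat\Psi(t_0),\hat\sigma_r\}}{\hat s_r}>\sum_r\frac{\min\{\Psi(t_0),\sigma_r\}}{s_r}.\tag{12}
$$

Since $\Phi(t)>0$, we have $t_0>\ell$ and thus $\Psi(t_0)\le\sigma$. Therefore $\min\{\Psi(t_0),\sigma_r\}=\min\{\Psi(t_0),q_r(Y_r)\}$. As $\hat\sigma_r\le q_r(Y_r)$ and $\hat s_r\ge s_r$, inequality (12) forces $\Psi(t_0)<\hat\Psi(t_0)$.

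Now consider a route with $\hat\ell_r\le t_0$. Then $\Psi(t_0)<\hat\sigma_r\le q_r(Y_r)$, so $\Psi(t_0)\le\sigma_r$ and $\ell_r\le t_0$. The right derivative of $h$ at $t_0$ is consequently

$$
\sum_{r:\,\ell_r\le t_0}\frac1{s_r}-\sum_{r:\,\hat\ell_r\le t_0}\frac1{\hat s_r}\ge0 .
$$

Since $h$ is piecewise linear, it stays nonnegative slightly beyond $t_0$. This contradicts the definition of $t_0$ and proves (11).

Suppose next that $W(t)<0$. Let $t'$ be the largest point not exceeding $t$ in the union of the intervals that carry negative mass. Then $h(t')>0$ and $W(t')\le W(t)<0$, contradicting (11). Thus $W\ge0$.

For $t\le\hat\ell$, statement (10) shows that all units of cost at most $t$ are ICEV units at $\hat\sigma$. Hence $W(t)\le0$, and so $W(t)=0$. Finally, $\ell<\hat\ell$ would give $h(\hat\ell)>0$ and $W(\hat\ell)=0$, again contradicting (11). $\square$

Let $k:=D-\sum_rY_r$ be the ICEV mass at the optimum. At every cap the ICEV mass is at least $k$. Let $\nu$ be the measure with distribution function $\min\{F,k\}$, which describes the cheapest ICEV units of total mass $k$. Their cost is $Q:=\int t\,d\nu(t)$. Put

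$$
M:=\min\{F,k\}-\min\{\hat F,k\}=\min\{W,(k-\hat F)_+\}.
$$

By Lemma 3, $M$ is nonnegative and vanishes below $\hat\ell$. Integration by parts gives, for every Lipschitz function $\varphi$,

$$
\int\varphi\,d\hat\nu-\int\varphi\,d\nu=\int\varphi'(t)M(t)\,dt .\tag{13}
$$

In particular, $\hat Q-Q=\int M\,dt\ge0$. Raising the cap thus makes these units more expensive.

By (10), $M$ may extend as far as $\hat\ell+\hat\sigma$. The next lemma shows that its center of mass is at most $\ell+\hat\sigma/2$. The reason is that a player who gains EV traffic and the player she displaces both contribute to the same capped externality.

**Lemma 4.** We have $\displaystyle\int tM(t)\,dt\le\Big(\ell+\frac{\hat\sigma}2\Big)\int M(t)\,dt$.

*Proof.* Choose a player $j$ with the largest $\hat\lambda^j$, and put

$$
b:=\hat\lambda^j,\qquad a:=2\ell+\hat\sigma-b .
$$

All ICEV units at $\hat\sigma$ cost at most $b$, so $M=0$ on $[b,\infty)$. The claim is that $\int(t-\frac{a+b}2)M\,dt\le0$. This is immediate if $a\ge b$.

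Let $a<b$. The integral over $(-\infty,a]$ is nonpositive, and so is the integral over $(a,b)$ if $M$ is nonincreasing there. Since $(k-\hat F)_+$ is nonincreasing, it suffices to show that $W$ is nonincreasing on $(a,b)$.

Suppose it is not. By the description of $W$ in the proof of Lemma 3, there are a player $i$ with $z^i<\hat z^i$ and a point $\eta\in(a,b)$ with $\hat\lambda^i\le\eta\le\lambda^i$. Since $\hat\lambda^i<b$, we have $i\ne j$.

We also have $\lambda^j\ge\eta$. Indeed, if $z^j<\hat z^j$, then $\lambda^j\ge\hat\lambda^j=b$. Otherwise $z^j\ge\hat z^j\ge\hat z^i>z^i$, and (8) gives $\lambda^j>\lambda^i$. Two distinct players thus have multipliers at least $\eta$, so

$$
\Psi(t)\le\sigma-2(t-\ell)\qquad\text{whenever }\ell\le t\le\eta .\tag{14}
$$

Take any route $r$ with $\hat x^i_r>0$, and put $w:=\hat s_r\hat x^i_r=\hat\lambda^i-\hat\ell_r$. Keeping only players $i$ and $j$ in $\hat\Psi(\hat\ell_r)$ gives

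$$
\hat\sigma_r\ge(b-\hat\ell_r)+w\ge b-\eta+2w .
$$

The point $t:=\eta-w$ therefore satisfies

$$
2t\ge\eta+b-\hat\sigma_r>2\ell+\hat\sigma-\hat\sigma_r\ge2\ell .
$$

By (14) and (5), $\Psi(t)<\sigma-\hat\sigma+\hat\sigma_r\le\sigma_r$. Hence $\ell_r\le t$, and

$$
x^i_r=\frac{\lambda^i-\ell_r}{s_r}\ge\frac{w}{\hat s_r}=\hat x^i_r .
$$

Summing over these routes gives $z^i\ge\hat z^i$, a contradiction. $\square$

### C. Proof of the Guarantee

We are now ready to prove Theorem 1.

*Proof of Theorem 1.* The second inequality in (3) follows from $2\sqrt{AB}\le A+B$. By Lemma 2, it remains to find a cap $\sigma$ for which $x(\sigma)$ satisfies the first. If $B=0$, then $k=0$ and $C(x(\bar\sigma))=A$. Assume $B>0$ and put

$$
\kappa:=\tfrac12\sqrt{B/A},\qquad\text{so that}\qquad\kappa A+\frac B{4\kappa}=\sqrt{AB}.
$$

We show that Algorithm 1 succeeds when $\sigma[0]$ is small and the grid is fine.

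*Step 1: Decomposition of the cost.* Write $C(x(\sigma))=Q+E$. The term $E$ consists of the delay cost and the cost of the ICEV units beyond the cheapest mass $k$. At $\bar\sigma$ we have $E=A$.

Let $\sigma<\hat\sigma$. A route whose load grows between these caps has $q_r(X_r)=\sigma$. The delay cost therefore grows by at least

$$
\sum_r\int_{X_r}^{\hat X_r}q_r(X)\,dX\ge\sigma(\hat V-V).\tag{15}
$$

Order the ICEV units at each cap by increasing cost. Since $F\ge\hat F$, the unit at any rank up to $D-\hat V$ is no more expensive at $\sigma$ than at $\hat\sigma$. The remaining mass $\hat V-V$ at $\sigma$ costs at most $\ell+\sigma$ per unit, by (10). Combining this with (15) gives

$$
E-\hat E\le\ell\,(\hat V-V).\tag{16}
$$

We also have

$$
Q\le B+k\sigma .\tag{17}
$$

To see this, start from the ICEV units of $y$, which have mass $k$ and cost $B$. Replace those that are EV units at $\sigma$ by an equal mass of other ICEV units at $\sigma$. By (10), each replacement adds at most $\sigma$ per unit.

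*Step 2: An average over the grid.* Let $[m]$ indicate the value at the $m$-th grid point. Write $\Delta Q[m]:=Q[m]-Q[m-1]$, and similarly for other quantities. By Lemma 3, $\Delta\ell[m]\le0$ and $\Delta Q[m]\ge0$. The numbers

$$
u[m]:=\frac{\kappa\sigma[m]}{\max\{\ell[m],\kappa\sigma[m]\}}\in(0,1],\qquad m=1,\dots,n,
$$

are therefore nondecreasing. Give the grid points $0,1,\dots,n$ the weights $u[1],\,u[2]-u[1],\,\dots,\,1-u[n]$. The smallest cost is at most the weighted average, so summation by parts gives

$$
\min_mC[m]\le A+Q[0]+\sum_{m=1}^nu[m]\big(-\Delta E[m]\big)+\sum_{m=1}^n(1-u[m])\Delta Q[m].\tag{18}
$$

Fix $\sigma[0]$, and let $o(1)$ denote terms that vanish with the mesh of the grid. The functions $V$ and $Q$ are uniformly continuous on $[\sigma[0],\bar\sigma]$, because $x(\sigma)$ is continuous. Moreover, $\sum_m|\Delta\ell[m]|=\ell[0]-\ell[n]$ does not depend on the grid. Hence

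$$
\sum_m|\Delta\ell[m]|\big(\Delta V[m]+\Delta Q[m]\big)=o(1).\tag{19}
$$

*Step 3: The first sum.* We have $u[m]\ell[m]\le\kappa\sigma[m]$. By (16),

$$
u[m]\big(-\Delta E[m]\big)\le\big(\kappa\sigma[m-1]+\kappa\Delta\sigma[m]+|\Delta\ell[m]|\big)\Delta V[m].
$$

By (4) and (15), $\sum_m\sigma[m-1]\Delta V[m]\le A_0$. In view of (19), the first sum in (18) is at most $\kappa A_0+o(1)$.

*Step 4: The second sum.* For $t\ge0$ and $l>0$, define

$$
H(t,l):=\begin{cases}\dfrac t{4\kappa},&t\le l,\\[3mm]\dfrac l{4\kappa}\Big(1-\dfrac{2\kappa(t-l)}l\Big)_+^2,&t\ge l .\end{cases}
$$

This function is Lipschitz in $t$ and nondecreasing in $l$, and it satisfies $0\le H(t,l)\le t/(4\kappa)$. For $t>l$,

$$
-\partial_tH(t,l)\ge1-\frac{2\kappa(t-l)}l .
$$

Only indices with $u[m]<1$ contribute to the second sum. If there are any, they form a set $\{1,\dots,n'\}$, on which $\ell[m]>\kappa\sigma[0]$ and $u[m]=\kappa\sigma[m]/\ell[m]$. For $0\le m\le n'$, define the potential

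$$
G[m]:=\int H(t,\ell[m])\,d\nu[m](t).
$$

Fix $1\le m\le n'$, and let $M$ belong to the caps $\sigma[m-1]<\sigma[m]$. It vanishes below $\ell[m]$. Using in turn the monotonicity of $H$, identity (13), and Lemma 4, we obtain

$$
\begin{aligned}
G[m-1]-G[m]&\ge\int H(t,\ell[m])\,d\big(\nu[m-1]-\nu[m]\big)(t)\\
&\ge\int\Big(1-\frac{2\kappa(t-\ell[m])}{\ell[m]}\Big)M(t)\,dt\\
&\ge\Big(1-\frac{\kappa\sigma[m]+2\kappa|\Delta\ell[m]|}{\ell[m]}\Big)\Delta Q[m]\\
&\ge\Big(1-u[m]-\frac{2|\Delta\ell[m]|}{\sigma[0]}\Big)\Delta Q[m].
\end{aligned}
$$

Sum over $m\le n'$ and use $G[n']\ge0$, $G[0]\le Q[0]/(4\kappa)$, and (19). The second sum in (18) is then at most $Q[0]/(4\kappa)+o(1)$.

*Step 5: Conclusion.* Substituting both estimates and (17) into (18) gives

$$
\min_mC[m]\le A+B+\sqrt{AB}-\kappa(A-A_0)+\Big(1+\frac1{4\kappa}\Big)k\sigma[0]+o(1).
$$

By (4), $A-A_0>0$. Choose $\sigma[0]$ small, and then the grid fine, so that the last three terms have a negative sum. This proves (3). $\square$

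*Remark.* The construction uses the optimal loads and hence knowledge of the operators. A weaker guarantee holds under a condition that involves only the stations. Suppose that a NE satisfies $p_r=q_r(X_r)$ on every route of the original game, and let $\mu:=\min_r(c_r+q_r)(X_r)$. By (1), $\lambda^i\le2\mu$ for all players, and $\lambda^i\ge\mu$ for those who use EVs. If $\mu=0$, then $C(x)=0$. Otherwise Lemma 1 applies with $\mu_-=\mu$ and $\mu_+=2\mu$. In both cases $C(x)\le2C(y)$.

## V. HETEROGENEOUS DEADLINES

We now drop Assumption 2. No analogue of Theorem 1 then holds, even if the regulator may also select the equilibrium.

**Example 3.** Consider two players with $D^1=D^2=1$ and $\alpha^1=\alpha^2=1/\epsilon$. The two routes have durations $T_1(X)=X$ and $T_2(X)=X+\frac12$. The deadlines are $\tau^1=1-\epsilon$ and $\tau^2=\frac32-\epsilon$, and $c^i_r(X)=f_\epsilon(T_r(X)-\tau^i)$. Sending player $i$ over route $i$ costs at most $2\epsilon$.

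Suppose that, along a sequence $\epsilon\to0$, some prices admit NE whose costs tend to zero. Their ICEV mass is then $o(\epsilon)$. Every limit profile uses only EVs and meets the deadlines $1$ and $\frac32$.

In such a limit, $x^1_2>0$ would imply $X_2\le\frac12$ and $X_1\ge\frac32$. This forces $x^1_1=0$ and hence $X_2\ge1$, which is impossible. Thus $x^1_1=1$, and the deadline of player 1 forces $x^2_2=1$. The NE therefore converge to this profile.

For small $\epsilon$, player $i$ uses route $i$. Adding the two players' conditions (1) cancels the prices and gives

$$
\beta^1_1+\beta^2_2\le\beta^1_2+\beta^2_1 .
$$

The right-hand side tends to $\frac12$. On the other hand, some route $r$ has $X_r\ge1-o(\epsilon)$. On that route $(c^r_r)'(X_r)=1$, so $\beta^r_r\ge x^r_r\to1$. This is a contradiction. Hence, for small $\epsilon$, the equilibrium costs under all prices are bounded away from zero, while the optimal cost tends to zero.

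A constant guarantee survives for the *savings* relative to delivery by ICEVs alone,

$$
S(x):=\sum_iP^i(D^i)-C(x).
$$

The proof combines load caps with a completion of squares that is standard for atomic splittable games [3], [4].

**Theorem 2.** Let Assumption 1 hold. There are prices $p\ge0$ and a NE $x$ of $\mathcal G(p)$ such that $S(x)\ge\frac45S(y)$. Over games with arbitrarily many players, the constant $4/5$ cannot be raised, even for one route with a common linear delay cost.

*Proof.* Let $\mathcal K:=\{x\in\mathcal X:X_r\le\frac45Y_r\text{ for all }r\}$. By [12, Cor. 2.2.5], there is $x\in\mathcal K$ such that

$$
\sum_i\alpha^i(x^i_0)(w^i_0-x^i_0)+\sum_{i,r}\beta^i_r(w^i_r-x^i_r)\ge0\qquad\text{for all }w\in\mathcal K .\tag{20}
$$

Thus $x$ solves a linear program over $\mathcal K$. The multipliers $p_r\ge0$ of the load constraints turn its optimality conditions into (1), so $x$ is a NE of $\mathcal G(p)$.

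The function $U^i(z):=P^i(D^i)-P^i(D^i-z)$ is concave and vanishes at zero. Choose $w\in\mathcal K$ with $w^i_r=\frac45y^i_r$ for $r\in\mathcal R$. From (20), concavity, and $x^i_r(w^i_r-x^i_r)\le(w^i_r)^2/4$, we obtain

$$
S(x)\ge\sum_iU^i\Big(\sum_rw^i_r\Big)-\sum_{i,r}w^i_r\Big(c^i_r(X_r)+\frac{w^i_r}4(c^i_r)'(X_r)\Big).
$$

Since $w^i_r/4\le Y_r/5\le Y_r-X_r$, convexity bounds the last bracket by $c^i_r(Y_r)$. Also $U^i(\frac45z)\ge\frac45U^i(z)$. Hence $S(x)\ge\frac45S(y)$.

For tightness, take one route with $c(X)=X$. Let $D^i=1$ for all $i$, $\alpha^1=1$, and $\alpha^i=\frac45$ for $i\ge2$. Letting player 1 alone send $\frac12$ saves $\frac14$. Consider any NE under any real price $p$. If $X\ge1$, then $S(x)\le X-X^2\le0$. Otherwise every player uses ICEVs, and (1) gives $z^i=(\alpha^i-X-p)_+$. Thus $z^1\le X/N+\frac15$, and

$$
S(x)=\frac45X-X^2+\frac{z^1}5\le\frac4{25}+\frac1{25}+\frac1{5N}.
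$$

Therefore $S(x)/S(y)\le\frac45(1+\frac1N)$. $\square$

## VI. NUMERICAL EXAMPLE

We illustrate why Algorithm 1 departs from the optimal loads. Consider one route with $c(X)=(X-9)_+^2$ and two players with $(D^1,D^2)=(10,1)$ and $(\alpha^1,\alpha^2)=(21,5)$. At the optimum, player 1 uses only EVs and player 2 only ICEVs. Thus $Y=10$, $A=10$, $B=5$, and $\bar\sigma=20$. Each row below follows from (1) by solving at most one quadratic equation.

| Pricing rule | $p$ | $(z^1,z^2)$ | $C(x)$ | PoA |
|---|---|---|---|---|
| No price | 0 | (9.09, 1) | 31.10 | 2.07 |
| Optimal load, $\sigma=20$ | 2 | (9, 1) | 31.00 | 2.07 |
| $p=q(X)$ | 10.35 | (9.54, 0) | 17.42 | 1.16 |
| Reduced load, $\sigma=16$ | 4.34 | (9.82, 0) | 15.40 | 1.03 |

Inducing the optimal load brings almost no improvement, because player 2 occupies capacity that player 1 should use. Reducing the load by less than two percent excludes player 2 and halves the social cost.

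## VII. CONCLUSION

This paper has determined the worst-case performance of anonymous prices in the green routing game with convex costs and a fully informed regulator. With common delay costs, pollution taxes alone admit no constant PoA, whereas adding one price per station gives the tight bound $3/2$. With heterogeneous deadlines, the cost ratio is unbounded, and the tight guarantee for the savings at the best induced equilibrium is $4/5$. It remains open whether the bound $3/2$ can be attained from observed station loads alone, and whether it extends beyond parallel routes.
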